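# THE PRICE OF THE PARTITION FUNCTION: OPTIMAL ERROR AMPLIFICATION IN POLYNOMIAL-TIME POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy-space regression methods avoid the partition function of the KL-regularized optimal policy by replacing it with a statistic of a few rollouts. When prompts share parameters, this replacement can amplify the approximation error of the policy class. We determine how much of the amplification is unavoidable in polynomial time. Consider linear softmax policies in dimension $d$, a coverage coefficient $C$, and $G$ scored responses per prompt. For binary rewards, we prove under Learning with Errors (LWE) that **the optimal amplification factor is $C/G$**, up to a factor $C^\delta$ for any $\delta>0$. Rejection-sampling fine-tuning attains this factor. The lower bound holds with noiseless rewards, adaptively chosen responses, any number of epochs, and any output architecture. For real-valued rewards the price is much higher: efficient single-pass learners with $G\le C^{1-\delta}$ fail **even when the approximation error is $2^{-d}$**. Both barriers are computational. With unlimited computation, two responses per prompt give a constant factor in total variation. If the partition function is supplied, one response per prompt gives factor one in polynomial time.

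## 1 INTRODUCTION

Reinforcement learning (RL) for large language models usually maximizes reward under a KL penalty. The optimal policy has a closed form, and its partition function $Z(s)$ is the only part that cannot be evaluated on a single response. Many post-training objectives are designed to remove this number. DPO (Rafailov et al., 2023) and REBEL (Gao et al., 2024) cancel it by comparing two responses. Minimum Cross-Entropy Policy Optimization (MCPO; Anonymous, 2026) replaces it with a group statistic and regresses directly in policy space. This leaves a basic question: can an efficient algorithm do without the partition function at no cost?

The argument behind MCPO is that an action-independent normalizer only changes the weight of each prompt, so the optimum at that prompt is preserved. However, prompts share parameters, and a model represents the optimal policy only approximately. **The weights then decide which prompts are fitted well**, and a small approximation error can become a large policy error. One might hope to prevent this through on-policy sampling, clipping, a learned baseline, more prompts, or more epochs.

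We show that, in the worst case, none of these removes the amplification. The relevant quantity is the number $G$ of responses scored on each prompt, compared with the coverage coefficient $C$. Table 1 summarizes the results.

Table 1: The factor by which approximation error is amplified. Errors are measured in forward KL, except in the third row. Lower bounds assume LWE and hold for every fixed $\delta>0$.

| Rewards | $Z$ supplied | Computation | Group size $G$ | Factor |
|---|---|---|---|---|
| any | yes | polynomial | $1$ | $1$ |
| any | no | polynomial | $\widetilde O(C)$ | $\le4$ |
| any | no | unlimited | $2$ | $\le5$ in total variation |
| binary | no | polynomial | $C^\gamma$, $0\le\gamma<1$ | **between $C^{1-\delta}/G$ and $1+C/G$** |
| real-valued | no | polynomial, single pass | $\le C^{1-\delta}$ | **$\ge2^d$** |

This paper makes three contributions:

- For binary rewards, it determines the trade-off between group size and approximation error over all polynomial-time learners (Theorem 1).
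- For real-valued rewards, it shows that an exponentially small approximation error defeats every efficient single-pass learner with $G\le C^{1-\delta}$ (Theorem 2).
- It identifies the partition function as the missing resource: supplying it makes both hard families efficiently learnable, although they are statistically learnable without it (Lemmas 1 and 2).

## 2 RELATED WORK

Besides cancelling or replacing $Z$, one can estimate it from reference samples, as in A*-PO (Brantley et al., 2025). Shu et al. (2026) study weighted supervised fitting of the optimal policy, and Zhang & Zhang (2026) prove reward guarantees for a finite-group loss. Our binary-reward upper bound uses rejection-sampling fine-tuning (Dong et al., 2023), and its prompt weight also appears in MaxRL (Tajwar et al., 2026). These works analyze particular objectives. Our lower bounds apply to every objective.

The closest work is Foster et al. (2025), who study the same protocol and policy class. Under exact realizability, they learn with $G=2$ in time polynomial in $C$, and they show that runtime must depend on coverage. Mousavi-Hosseini & Erdogdu (2026) prove related query barriers, and Hong et al. (2026) give statistical guarantees under misspecification. Rohatgi et al. (2025) study error amplification with sequence length in imitation learning. Linear classification is also hard under several kinds of label noise (Diakonikolas et al., 2022; 2025; Tiegel, 2023). In contrast, we allow any polynomial in $C$ as the total budget, our rewards are noiseless, and our instances are solved by convex optimization once $Z$ is known.

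The proofs draw on several earlier ideas. Klivans & Sherstov (2009) embed lattice decryption in threshold functions. Our lifting of LWE samples to the integers follows the smoothing method of Micciancio & Regev (2007) and the work on continuous LWE (Bruna et al., 2021; Gupte et al., 2022). Matching the local views of two distributions is known as bounded indistinguishability (Bogdanov et al., 2016). Simulation by guessing and rewinding comes from zero knowledge (Goldreich et al., 1991). The new ingredients are the two reward constructions, which hide the optimal response from nearly $C$ adaptive queries.

## 3 PRELIMINARY

**Optimal Policy.** Prompts $s$ are drawn from $\mathcal D$, and responses $a$ lie in a finite set $\mathcal A$. The reward $r(a,s)\in[0,1]$ is deterministic, and $\pi_{\rm ref}$ has full support. The maximizer of $\mathbb E_\pi[r]-\beta\,\mathbb D_{\rm KL}(\pi\|\pi_{\rm ref})$ is

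$$\pi^*(a|s)=\frac{\pi_{\rm ref}(a|s)\,e^{r(a,s)/\beta}}{Z(s)},\qquad Z(s)=\mathbb E_{a\sim\pi_{\rm ref}}\,e^{r(a,s)/\beta}.\tag{1}$$

We assume $\pi^*\le C\pi_{\rm ref}$ for a known $C$. Rewards are *binary* if they lie in $\{0,1\}$ and every prompt has a response of reward $1$. The divergences $\mathbb D_{\rm KL}$ and $\mathbb D_{\rm TV}$ between policies are averaged over $s\sim\mathcal D$.

**Policy Class.** Given features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$, define

$$\pi_\theta(a|s)\propto\pi_{\rm ref}(a|s)\,e^{\langle\theta,\phi(s,a)\rangle},\qquad \varepsilon_{\rm app}=\min_{\|\theta\|_2\le B}\mathbb D_{\rm KL}(\pi^*\|\pi_\theta).\tag{2}$$

**Learners.** A learner with *group size* $G$ draws prompts from $\mathcal D$ and may evaluate $\phi$ and $\pi_{\rm ref}$ freely. It may query the rewards of at most $G$ responses in total for each drawn prompt, adaptively and in any order. It is *single-pass* if it never queries a prompt after drawing the next one. Stored data may always be reused.

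The output $\hat\pi$ is an arbitrary randomized program, and the running time includes generating one response from it. MCPO, GRPO, and online DPO on any network fit this definition. An efficient learner has *amplification factor* $\kappa$ if, for every $\xi>0$, it guarantees

$$\mathbb E\,\mathbb D_{\rm KL}(\pi^*\|\hat\pi)\le\kappa\,\varepsilon_{\rm app}+\xi\tag{3}$$

in time polynomial in $d,B,C,|\mathcal A|,1/\beta$, and $1/\xi$.

**Hardness Assumption.** We use decisional LWE with polynomial modulus and a short secret (Regev, 2009; Applebaum et al., 2009). Let $\chi$ be the discrete Gaussian of width $2\sqrt n$, conditioned on $[-n,n]$. Let $q(n)\ge n^2$ be any efficiently computable, polynomially bounded modulus, and draw $u\sim\chi^n$. The assumption is that no polynomial-time algorithm distinguishes samples $(x,\langle x,u\rangle+e\bmod q)$, with $x$ uniform in $\mathbb Z_q^n$ and $e\sim\chi$, from uniform samples with non-negligible advantage. Negligible means $n^{-\omega(1)}$.

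## 4 MOTIVATION: REWEIGHTING PROMPTS AMPLIFIES ERROR

Replace $Z$ in Equation 1 by an action-independent $\widehat Z$. Up to a constant, the cross-entropy to the resulting target is

$$\mathcal L(\theta)=\mathbb E_s\big[\rho(s)\,{\rm KL}(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s))\big],\qquad\rho=Z/\widehat Z.\tag{4}$$

This loss is convex, and the spread of $\rho$ controls the quality of its minimizer.

**Lemma 1.** *In each case below, a single-pass polynomial-time learner using $N$ prompts satisfies*

$$\mathbb E\,\mathbb D_{\rm KL}(\pi^*\|\hat\pi)\le\kappa\big(\varepsilon_{\rm app}+2B\sqrt{C/N}\big).$$

1. *Each prompt comes with a number $\widehat Z(s)\in[Z(s),\kappa Z(s)]$, and $G=1$.*
2. *Rewards are binary, $G$ is arbitrary, and $\kappa=1+C/G$.*
3. *Rewards are arbitrary, $G\ge1+8C\ln(2N(2B+\ln C)/\xi)$, and $\kappa=4$. In this case $\xi$ is added to the bound.*

The factor $C/G$ might appear to be a defect of cross-entropy. Indeed, there is no statistical obstacle to a constant factor.

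**Lemma 2.** *For any finite policy class $\Pi$, a single-pass learner with $G=2$ and $N$ prompts satisfies*

$$\mathbb E\,\mathbb D_{\rm TV}(\hat\pi,\pi^*)\le5\min_{\pi\in\Pi}\mathbb D_{\rm TV}(\pi,\pi^*)+\frac{8C\ln|\Pi|}{N}.$$

Moving $\theta$ by $\xi$ moves $\pi_\theta$ by at most $2\xi$ in total variation. Applying Lemma 2 to a net of size $(1+2B/\xi)^d$ therefore gives additive error $O(\xi)$ from $\widetilde O(Cd/\xi)$ prompts. This takes exponential time. We now show that no efficient learner has such a guarantee.

## 5 HIDING THE OPTIMAL POLICY FROM SMALL GROUPS

Throughout this section, the response length $H\ge2$ is a constant and $n$ is sufficiently large.

### 5.1 PLANTED RESPONSES

**Definition.** Let $V$ be the least prime with $V\ge n^{5H}$, so that $V\le2n^{5H}$. Identify $\mathbb F=\mathbb Z_V$ with the integers in $(-V/2,V/2)$. Set

$$\mathcal A=\mathbb F^H,\qquad C=V^H,\qquad\Delta=4n,\qquad W=\lfloor V/(4n^3)\rfloor.$$

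The reference policy is uniform, so $C$ is a valid coverage bound for every reward. Note that $C$ is polynomial in $n$.

Fix a secret $u\in\{-n,\dots,n\}^n$. To generate a prompt, draw $X\in\mathbb Z^{H\times n}$ with independent entries, each a sum of $n$ independent uniform variables on $\{0,\dots,\Delta W-1\}$. Draw $e\sim\chi^H$ and divide with remainder:

$$Xu+e=\Delta t+b,\qquad b\in\{0,\dots,\Delta-1\}^H.\tag{5}$$

The prompt is $s=(X,b)$, and $t$ is its *planted response*. With $d=n+1$ and $B=V^5$, define

$$\phi(s,a)=V^{-3}\Big(\tfrac2\Delta X^\top a,\ -\tfrac2\Delta\langle a,b\rangle-\|a\|_2^2\Big),\qquad\theta^\circ=V^4(u,1).$$

**Properties.** Equation 5 gives $\|t\|_\infty\le V/4+2$, so $t\in\mathcal A$. The vector $\mu=(Xu-b)/\Delta$ satisfies $\|\mu-t\|_\infty\le1/4$, so $t=t(s)$ is determined by $s$ and $u$. Every entry of $V^3\phi$ has magnitude at most $HV^2$, which gives $\|\phi\|_2\le1$. Also $\|\theta^\circ\|_2\le B$.

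The logit $\langle\theta^\circ,\phi(s,a)\rangle$ equals $-V\|a-\mu\|_2^2$ up to a term independent of $a$. It is therefore larger at $t$ than at any other response by at least $V/2$. Writing $\pi^\circ=\pi_{\theta^\circ}$, we obtain $-\ln\pi^\circ(t|s)\le Ce^{-V/2}$. For all $a$, we have $-\ln\pi^\circ(a|s)\le2B+\ln C\le3B$. Hence, if $\pi^*$ has average mass $\eta$ outside $t(s)$,

$$\max\{\mathbb D_{\rm KL}(\pi^*\|\pi^\circ),\ \mathbb D_{\rm TV}(\pi^*,\pi^\circ)\}\le3B\eta+Ce^{-V/2}.\tag{6}$$

Call $v\in\mathbb F^H$ *good* if $\langle\lambda,v\rangle\not\equiv0\pmod V$ for every nonzero integer vector $\lambda$ with $\|\lambda\|_\infty\le5n^3$. A line is good if its direction is good. There are at most $n^{4H}$ such $\lambda$, so a uniform $v$ is good with probability at least $1-n^{-H}$. The number $M$ of good lines through a point thus satisfies $M\ge C/(2V)$.

A *line oracle* takes a good $v$ and returns a fresh prompt $s$ together with a uniform point of $t(s)+\mathbb Fv$. This narrows $C$ candidates down to $V$, but does not enable efficient learning.

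**Lemma 3.** *Assume LWE and draw $u\sim\chi^n$. A polynomial-time algorithm that uses the line oracle and then receives a fresh prompt $s$ outputs $t(s)$ with probability at most $V/C+n^{-\omega(1)}$.*

It remains to build rewards that are maximized at $t(s)$, but whose answers to $G$ queries can be simulated from a line.

### 5.2 BINARY REWARDS

**Definition.** We specify the law of the set $S$ of correct responses, using three building blocks.

- ${\rm Point}_t$ is the law of the set $\{t\}$.
- ${\rm Line}_t$ is the law of a uniform good line through $t$.
- ${\rm Star}_{t,p}$ is the law of the union of $\{t\}$ with the good lines through $t$, each included independently with probability $p$.

Fix an integer $k\ge1$ and $p\in(0,1/k]$. Let

$$\alpha_i=\frac{(-1)^{i-1}}{i}\binom ki\ \ (1\le i\le k),\qquad\alpha_0=-\sum_{i=1}^k\alpha_i,\qquad w_i=\frac{\alpha_i}{Mp},\qquad\sigma=V\sum_{i=0}^k|w_i|.$$

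For a uniform good direction $v$, define

$$\begin{aligned}
{\rm Mix}_t&=\sum_{i=0}^k|w_i|\ \mathbb E_v\sum_{t'\in t+\mathbb Fv}{\rm Star}_{t',ip},\\
{\rm Real}_t&=\frac{{\rm Point}_t+\sum_{i=0}^kw_i\,{\rm Star}_{t,ip}+{\rm Mix}_t}{1+\sigma},\qquad
{\rm Sim}_t=\frac{{\rm Line}_t+{\rm Mix}_t}{1+\sigma}.
\end{aligned}\tag{7}$$

**Properties.** The signed sum is a finite-difference approximation to ${\rm Line}_t-{\rm Point}_t$. Its coefficients are small when a star contains many lines. The term ${\rm Mix}_t$ absorbs the negative coefficients and can be sampled without knowing where $t$ lies on its line.

**Lemma 4.** *Both ${\rm Real}_t$ and ${\rm Sim}_t$ are probability laws, and $S=\{t\}$ with probability at least $1-\sigma$ under ${\rm Real}_t$. A test making $G$ adaptive membership queries distinguishes them with advantage at most $2G(2Gp)^k$, even if it knows $t$.*

### 5.3 REAL-VALUED REWARDS

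**Definition.** Fix integer constants $k,g\ge1$ with $m=kg\le H/2$. Divide the indices $1,\dots,m$ into $k$ consecutive blocks of size $g$. Set $\Lambda=V^{k^2+k+1}$ and $R=g\Lambda+1$.

Draw a *frame* $\Gamma\in\mathbb F^{H\times m}$ uniformly among matrices whose columns $\Gamma_i$ are good and linearly independent. For $x\in\mathbb F^m$, let $x_{<j}$ be its restriction to the blocks before block $j$. For each index $i$ in block $j$, draw a table $T_i$ indexed by these prefixes. All table entries are independent and uniform on $\{0,\dots,\Lambda-1\}$. The reward with *center* $t$ is zero outside $t+{\rm im}\,\Gamma$. Inside, it is given by

$$Y_i(x)=\mathbf 1\{x_i=0\}+T_i(x_{<j}),\qquad r(t+\Gamma x)=\frac12+\frac12\sum_{j=1}^kR^{-j}\sum_{i\in\text{block }j}Y_i(x).\tag{8}$$

**Properties.** The block sums are base-$R$ digits. If the first nonzero block of $x$ is block $j$, then $x$ and $0$ share their first $j-1$ digits, and the $j$-th digit of $x$ is smaller. Hence $t$ is always the unique best response, by a margin of at least $R^{-k}/2$.

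Call a query a *hit* if it lies in $t+{\rm im}\,\Gamma$. A *transcript* records which queries are hits and all the values $Y_i$ at each hit. A block is *split* if two hits agree on all earlier blocks and differ on this one. An index $i$ is *hidden* if its block is not split and no recorded $Y_i$ equals $0$ or $\Lambda$. Since splitting involves only differences between hits, these notions can be evaluated from the queries, the transcript and $\Gamma$, without the center.

**Lemma 5.** *Fix a deterministic strategy making at most $G$ adaptive queries, where $GV^{2m}\le C$.*

1. *If $i$ is hidden in a transcript, then its probability given $\Gamma$ is the same for all centers in $t+\mathbb F\Gamma_i$.*
2. *For every center, some index is hidden with probability at least $1-3V^{-km}$.*

### 5.4 THEORETICAL ANALYSIS

**The Optimal Factor for Binary Rewards.** In our instances $d,B,|\mathcal A|,1/\beta\le C$, so polynomial time means time $C^c$ for a constant $c$. The learner's performance below is in expectation over training.

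**Theorem 1.** *Assume LWE. Fix an integer $c\ge1$ and rationals $\gamma\in[0,1)$ and $\delta\in(0,1-\gamma)$. Put $G=\lfloor C^\gamma\rfloor$ and $\varepsilon=C^\delta G/C$. For every learner with group size $G$ and running time $C^c$, there are instances with arbitrarily large $C$ such that:*

1. *Rewards are binary, $|\mathcal A|=C$, $d,B\le C^\delta$, and $1/\beta=\lceil4\ln C\rceil$.*
2. *Some policy in the class has expected reward at least $1-\varepsilon$, and is within $\varepsilon$ of $\pi^*$ in both forward KL and total variation.*
3. *The learner's policy has expected reward at most $\varepsilon$, and total variation distance at least $1-\varepsilon$ from $\pi^*$.*

By Pinsker's inequality, the learner's KL error is at least $2(1-\varepsilon)^2$. Taking $\xi=1/2$ in Equation 3 forces $\kappa\ge C^{1-\delta}/G$. Lemma 1 attains $1+C/G$, so rejection-sampling fine-tuning has the optimal exponent for every $\gamma$.

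**Exponential Amplification for Real-Valued Rewards.** With binary rewards, an approximation error far below $1/C$ is harmless. With real-valued rewards, this is no longer true.

**Theorem 2.** *Assume LWE. Fix an integer $c\ge1$ and $\delta\in(0,1)$. For every single-pass learner with $G\le C^{1-\delta}$ and running time $C^c$, there are instances with arbitrarily large $C={\rm poly}(d)$ such that:*

1. *$|\mathcal A|=C$ and $d,B,1/\beta\le C^\delta$.*
2. *Some policy in the class has expected reward at least $1/2-2^{-d}$, and is within $2^{-d}$ of $\pi^*$ in both forward KL and total variation.*
3. *The learner's policy has expected reward at most $C^{\delta-1}$, and total variation distance at least $1-C^{\delta-1}$ from $\pi^*$.*

Under exact realizability, reward differences are linear in the features and $G=2$ suffices (Foster et al., 2025). An error of $2^{-d}$ thus raises the group size needed for efficient single-pass learning from two to nearly $C$. By Lemma 1, this exponent is optimal.

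## 6 CONCLUSION

Removing the partition function has a computational price once prompts share an imperfect model. For binary rewards, the price is an amplification factor of $C/G$ up to arbitrarily small powers of $C$. For real-valued rewards, efficient single-pass learning needs groups nearly large enough to estimate the partition function. In the worst case, polynomially many additional prompts cannot replace larger groups.

## REFERENCES

Anonymous. Efficient policy-space regression via reparameterized optimal targets. Submission to ICLR 2027, 2026.

B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

K. Brantley et al. Accelerating RL for LLM reasoning with optimal advantage regression. arXiv:2505.20686, 2025.

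J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

H. Dong et al. RAFT: Reward ranked finetuning for generative foundation model alignment. *TMLR*, 2023.

D. J. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453, 2025.

Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. *NeurIPS*, 2024.

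O. Goldreich, S. Micali, and A. Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *JACM*, 1991.

A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

H. Hong, Z. Wang, Q. Gu, and H. Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.

A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 2007.

A. Mousavi-Hosseini and M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

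O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

Y. Shu, C. Wei, H. Lin, S. Qiu, and H. Xiong. Reference-sampled Boltzmann projection for KL-regularized RLVR. arXiv:2605.02469, 2026.

F. Tajwar et al. Maximum likelihood reinforcement learning. Preprint, 2026.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

X. Zhang and T. Zhang. Gibbs-gap policy optimization for off-policy RL with verifiable rewards. arXiv:2610.20814, 2026.

## A PROOFS

The distributions used in the reductions can be sampled with exponentially small error, which we absorb into negligible terms. Two independent prompts from Section 5.1 coincide with probability at most $2^{-n}$. We therefore treat polynomially many drawn prompts as distinct.

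### A.1 UPPER BOUNDS

**Proof of Lemma 1.** Suppose each prompt yields a weight $w\ge0$ and a response $a$ such that

$$\mathbb E[w\mathbf 1\{a=a'\}\mid s]=\rho(s)\pi^*(a'|s)\ \text{ for all }a',\qquad1/\kappa\le\rho\le1,\qquad\mathbb E w^2\le C.\tag{9}$$

Then $w(\mathbb E_{a'\sim\pi_\theta}\phi(s,a')-\phi(s,a))$ is an unbiased gradient of the convex loss in Equation 4, with second moment at most $4C$. On a ball of radius $B$, averaged projected stochastic gradient descent with second-moment bound $L^2$ has expected excess loss at most $BL/\sqrt N$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14). The claim follows from $\mathcal L(\theta)\le\mathbb D_{\rm KL}(\pi^*\|\pi_\theta)\le\kappa\mathcal L(\theta)$. We now verify Equation 9.

(1) Draw $a\sim\pi_{\rm ref}$ and set $w=e^{r(a,s)/\beta}/\widehat Z(s)$. Then $\rho=Z/\widehat Z$ and $w\le C$, so $\mathbb Ew^2\le C\,\mathbb Ew\le C$.

(2) Draw $G$ responses from $\pi_{\rm ref}$ and accept each with probability $e^{(r-1)/\beta}$. Use the first accepted response with $w=1$, and set $w=0$ if there is none. An accepted response has law $\pi^*$. Each draw is accepted with probability $z=Ze^{-1/\beta}$, and coverage at a correct response gives $z\ge1/C$. Thus

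$$\rho=1-(1-z)^G\ge\frac{Gz}{1+Gz}\ge\frac1{1+C/G}.$$

(3) Let $\widehat Z$ be twice the average of $e^{r/\beta}$ over $G-1$ reference samples, and use the last query as in (1). The variables $e^{r/\beta}/(CZ)$ lie in $[0,1]$ and have mean $1/C$. By Chernoff's bounds, $\widehat Z\in[Z,4Z]$ except with probability $2e^{-(G-1)/(8C)}$. An ideal run that clips $\widehat Z$ to this interval satisfies Equation 9 with $\kappa=4$. The actual run differs from it with probability at most $\xi/(2B+\ln C)$, and its KL error never exceeds $2B+\ln C$. □

**Proof of Lemma 2.** Replace each $\pi\in\Pi$ by a policy lying between $\min(\pi,C\pi_{\rm ref})$ and $C\pi_{\rm ref}$. Since $\pi^*\le C\pi_{\rm ref}$, this does not increase $\sum_a(\pi^*-\pi)_+$, which is the total variation distance.

We use the multiplicative update of Cesa-Bianchi et al. (2007). Start from uniform weights $P_1$, and let $q=q_j=\sum_\pi P_j(\pi)\pi$ in round $j$. Suppressing the prompt, query $a\sim\pi_{\rm ref}$ and $a'\sim q$, and put

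$$\psi(a,a')={\rm sign}\big(\pi^*(a)q(a')-\pi^*(a')q(a)\big),\qquad U_\pi=\psi(a,a')\,\frac{\pi(a)-q(a)}{C\pi_{\rm ref}(a)}.$$

The sign can be computed without $Z$. Since $|U_\pi|\le1$ and $\sum_\pi P_j(\pi)U_\pi=0$, the update $P_{j+1}(\pi)=P_j(\pi)(1+U_\pi/4)$ gives a probability vector.

Let $h(a)=\mathbb E_{a'\sim q}\psi(a,a')\in[-1,1]$. Antisymmetry gives $\sum_aq(a)h(a)=0$ and

$$\sum_a\pi^*(a)h(a)=\frac12\sum_{a,a'}\big|\pi^*(a)q(a')-\pi^*(a')q(a)\big|\ge\frac12\sum_a|\pi^*(a)-q(a)|.$$

Fix the best $\pi$, with error $\epsilon$, and write $D_j=\mathbb D_{\rm TV}(q_j,\pi^*)$. Conditionally on the past,

$$C\,\mathbb EU_\pi=\mathbb E_s\sum_a(\pi(a)-q(a))h(a)\ge D_j-2\epsilon,\qquad C\,\mathbb EU_\pi^2\le2(D_j+\epsilon).$$

Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$, we get $\mathbb E\ln(1+U_\pi/4)\ge(D_j-5\epsilon)/(8C)$. These logarithms sum to at most $\ln|\Pi|$, because $P_{N+1}(\pi)\le1$. Output the average of the $q_j$ and apply convexity. □

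### A.2 THE LINE ORACLE

**Proof of Lemma 3.** Use LWE with modulus $q=\Delta V$. For a good $v$, define the lattice

$$L=\{\Delta y:\ y\in\mathbb Z^H,\ y\bmod V\in\mathbb Fv\}\supseteq q\mathbb Z^H.$$

We first show that a column of $X$ is nearly uniform modulo $L$. A nontrivial character of $\mathbb Z^H/L$ has the form $x\mapsto e^{2\pi\mathrm i\langle\zeta,x\rangle/q}$, with $\zeta\not\equiv0\pmod q$ and $\langle\zeta,v\rangle\equiv0\pmod V$. Let $\lambda\in\mathbb F^H$ be the reduction of $\zeta$.

If $\lambda=0$, some $\zeta_i/q$ is a nonzero multiple of $1/\Delta$ modulo $1$. The uniform law on $\{0,\dots,\Delta W-1\}$ has Fourier coefficient zero at that frequency.

If $\lambda\ne0$, goodness gives some $|\lambda_i|>5n^3$. The distance $\tau$ from $\zeta_i/q$ to the integers then exceeds $5n^3/q$. The same Fourier coefficient has magnitude at most

$$\frac1{2\Delta W\tau}\le\frac V{10n^3W}\le\frac12.$$

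Each entry of $X$ is a sum of $n$ such uniform variables. Every nontrivial character therefore has expectation at most $2^{-n}$ in magnitude. By Fourier inversion, each coset has probability $(1\pm q^H2^{-n})/|\mathbb Z^H/L|$.

To answer an oracle call, take $H$ challenge samples $(A,y)$, with $A\in\mathbb Z_q^{H\times n}$ and $y\in\{0,\dots,q-1\}^H$. Draw each column of $X$ from its prescribed law, conditioned on being congruent modulo $L$ to the corresponding column of $A$. This takes polynomial time by enumeration, because $H$ is constant. Since $A$ is uniform, $X$ is within negligible distance of its prescribed law. Write $y=\Delta\tilde t+b$ by division with remainder. Return $(X,b)$ and a uniform point of $\tilde t+\mathbb Fv$.

For LWE samples, $X$ is independent of $(u,e)$ and

$$Xu+e\equiv Au+e\equiv y\pmod L.$$

Thus $b$ is the remainder in Equation 5, and $\tilde t\in t(s)+\mathbb Fv$. The oracle is simulated up to negligible error. For uniform samples, $\tilde t$ is uniform in $\mathbb F^H$ and independent of $(X,b)$.

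Run the algorithm with this oracle, enforcing its time bound. Generate the final prompt in the same way, using any good $v$, and withhold the point. Accept if the algorithm's answer lies in $\tilde t+\mathbb Fv$. For uniform samples, this happens with probability at most $V/C$. For LWE samples, it happens whenever the answer is $t(s)$. The assumption gives the claim. □

### A.3 BINARY REWARDS

**Proof of Lemma 4.** The measure ${\rm Mix}_t$ has mass $\sigma$, and its terms with $t'=t$ sum to $\sum_i|w_i|{\rm Star}_{t,ip}$. Hence $\sum_iw_i{\rm Star}_{t,ip}+{\rm Mix}_t$ is nonnegative. Its mass is $\sigma$, because $\sum_iw_i=0$. This proves the first two claims.

Fix a test, and write $f(\nu)$ for its acceptance probability when $S\sim\nu$. Let $F(z)=f({\rm Star}_{t,z})$. Expanding to first order in $z$ gives

$$F'(0)=M\big(f({\rm Line}_t)-f({\rm Point}_t)\big).\tag{10}$$

The query $t$ always receives a positive answer, and any other query reads the inclusion coin of at most one line. So $F(z)$ is the expectation of a $[0,1]$-valued function of $G$ independent Bernoulli$(z)$ variables, taken in the order they are read. Its $j$-th derivative is a sum of at most $G^j$ mixed differences, each bounded by $2^j$. Therefore $|F^{(j)}|\le(2G)^j$ on $[0,1]$.

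The degree-$k$ interpolant of $F$ at $0,p,\dots,kp$ has derivative $p^{-1}\sum_i\alpha_iF(ip)$ at zero. The interpolation remainder formula yields

$$\Big|F'(0)-\frac1p\sum_{i=0}^k\alpha_iF(ip)\Big|\le\frac{k!\,p^k}{(k+1)!}\sup|F^{(k+1)}|\le2G(2Gp)^k.$$

By Equations 7 and 10, the left side equals $M(1+\sigma)\,|f({\rm Real}_t)-f({\rm Sim}_t)|$. □

**Proof of Theorem 1.** Choose

$$H=\lceil18/\delta\rceil,\qquad k=\lceil2(c+3)/\delta\rceil,\qquad p=\frac1{2G\lceil C^{\delta/2}\rceil}.$$

Then $d,B\le C^\delta$, and the advantage in Lemma 4 is at most $C^{-c-2}$. Since $\sum_i|\alpha_i|\le2^{k+1}$ and $M\ge C/(2V)$,

$$\sigma\le2^{k+4}V^2GC^{\delta/2-1}\le V^3GC^{\delta/2-1}.\tag{11}$$

Draw a random instance by choosing $u\sim\chi^n$ and, independently for every prompt, a correct set $S(s)\sim{\rm Real}_{t(s)}$. Once these choices are made, the rewards are deterministic. Every $S(s)$ is nonempty.

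Consider the event that the trained policy outputs $t(s)$ on a fresh prompt. Replace ${\rm Real}$ by ${\rm Sim}$ for one training prompt at a time. Conditional on the secret, all prompts, the other sets, and the learner's coins, this event is a test making at most $G$ queries to the replaced set. This holds however the learner interleaves its queries. There are at most $C^c$ training prompts, so all the replacements change its probability by at most $C^{-2}$.

The resulting experiment can be run with the line oracle. Choose a uniform good $v$ and obtain $(s,t')$. With probability $1/(1+\sigma)$, use $S=t'+\mathbb Fv$. Otherwise choose $i$ with probability proportional to $|w_i|$, and draw $S\sim{\rm Star}_{t',ip}$. This samples ${\rm Sim}_{t(s)}$ in polynomial time. By Lemma 3, the original learner outputs the planted response with probability at most $2V/C$.

Two applications of Markov's inequality give an instance on which this probability is at most $6V/C$, and on which the prompts with $S(s)\ne\{t(s)\}$ have mass at most $3\sigma$. Since $e^{1/\beta}\ge C^4$, the optimal policy has mass $\eta\le3\sigma+C^{-3}$ outside $t(s)$. By Equations 6 and 11, both divergences to $\pi^\circ$ are at most

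$$V^9GC^{\delta/2-1}\le\varepsilon.$$

The reward of $\pi^\circ$ is at least $1-3\sigma-Ce^{-V/2}\ge1-\varepsilon$. The learner's reward is at most $6V/C+3\sigma\le\varepsilon$. Its total variation error is at least $1-\eta-6V/C\ge1-\varepsilon$. □

### A.4 REAL-VALUED REWARDS

**Proof of Lemma 5.** (1) A transcript determines the queries. Moving the center along $\Gamma_i$ preserves the set of hits and adds a common constant to their $i$-th coordinates. In particular, it preserves which hits share each prefix.

The tables are independent, so the probability of the transcript is a product over indices. For $i'\ne i$, the indicators $\mathbf 1\{x_{i'}=0\}$ and the pattern of shared table entries are unchanged. The factor for $i'$ is therefore unchanged.

For index $i$, group the hits by their entry of $T_i$. The block of $i$ is not split, so $x_i$ is constant within each group. Every recorded $Y_i$ lies in $\{1,\dots,\Lambda-1\}$, and each such value has probability $1/\Lambda$ whether the indicator is $0$ or $1$. Each group thus contributes $1/\Lambda$ if its recorded values agree, and $0$ otherwise, for either center.

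(2) Call a hit $a$ *new* if $a-t$ lies outside the span of the vectors $a'-t$ from earlier hits. Fix the tables, which are independent of $\Gamma$.

Specify the times of the first $k$ new hits and their linearly independent coordinates $x^1,\dots,x^k\in\mathbb F^m$. There are at most $(GV^m)^k$ specifications. Each one determines the run up to the last of these times without reference to $\Gamma$. Indeed, at any other time a query is a hit exactly when it lies in the affine span of $t$ and the earlier hits, and its coordinates then follow by linearity. The specification therefore determines queries $a^1,\dots,a^k$, and it can occur only if $\Gamma x^j=a^j-t$ for all $j$.

For a uniform matrix, these equations hold with probability $C^{-k}$. A uniform matrix is a frame with probability at least $1-mn^{-H}-V^{m-H}\ge1/2$. So $k$ new hits occur with probability at most

$$2(GV^m/C)^k\le2V^{-km}.$$

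Suppose there are fewer than $k$ new hits. Then the coordinates of all hits span a space of dimension at most $k-1$. Each split block contains the first nonzero position of a vector in this space. Vectors with distinct first nonzero positions are independent, so some block is not split.

In this case there are also at most $V^k$ distinct hits, and at most $mV^k$ table entries are read. In the order of first reading, the entries are independent and uniform. The probability that $g$ of the first $mV^k$ lie in $\{0,\Lambda-1\}$ is at most

$$(2mV^k/\Lambda)^g\le V^{-k^2g}=V^{-km}.$$

A recorded value $Y_i\in\{0,\Lambda\}$ requires such an entry of $T_i$. Outside the two exceptional events, one of the $g$ indices of the unsplit block is therefore hidden. □

**Proof of Theorem 2.** Set $\ell=\lceil2/\delta\rceil$, $k=\ell(c+2)$, $H=\ell m=\ell kg$, and $\beta=1/(VR^k)$. Then $GV^{2m}\le C$ and $V^{-km}=C^{-c-2}$. Moreover,

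$$d,\ B,\ 1/\beta\le V^{1+k(k^2+k+2)},$$

which is at most $C^\delta$ once the constant $g$ is large enough.

Draw $u\sim\chi^n$. Give each prompt an independent frame and tables, and use Equation 8 with center $t(s)$. The reward margin gives $\eta\le Ce^{-V/2}$. Claims (1) and (2) now hold for every such instance, by Equation 6 and $r(t)\ge1/2$.

We simulate training with the line oracle. Whenever the learner requests a prompt, save its state and repeat the following attempt, at most $n$ times.

1. Draw a frame $\Gamma$, tables, fresh learner coins, and a uniform index $i\in\{1,\dots,m\}$.
2. Call the oracle with direction $\Gamma_i$ to obtain $(s,t')$.
3. Run the learner on $s$, using rewards with center $t'$, until it requests another prompt or ends training.
4. Keep the attempt if $i$ is the smallest hidden index. Otherwise restore the saved state.

Fix $u$ and the saved state. Let $\omega$ record the prompt, frame, learner coins, and transcript, and let $P(\omega)$ be its probability under the true center $t(s)$. Suppose the smallest hidden index of $\omega$ is $i_0$. An attempt produces and keeps $\omega$ only if $i=i_0$, in which case $t'\in t(s)+\mathbb F\Gamma_{i_0}$. Lemma 5(1) gives

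$$\Pr[\text{the attempt produces and keeps }\omega]=P(\omega)/m.$$

A kept attempt therefore has exactly the true law, conditioned on the existence of a hidden index. By Lemma 5(2), this conditioning changes the law by at most $3C^{-c-2}$ in total variation. Each attempt is kept with probability at least $1/(2m)$, so all $n$ attempts fail with negligible probability.

Summing over at most $C^c$ prompts, the simulation error is at most $3C^{-2}+n^{-\omega(1)}$. By Lemma 3, the trained policy outputs $t(s)$ on a fresh prompt with probability at most $2V/C$.

The frame of that prompt is independent of the policy's response. A fixed $a\ne t(s)$ lies in $t(s)+{\rm im}\,\Gamma$ with probability at most $2V^m/C$. The response therefore has positive reward with probability at most $5V^m/C\le C^{\delta-1}/2$, on average over instances. Choose an instance attaining at most this average. On it, the learner's expected reward is at most $C^{\delta-1}/2$. Since $\pi^*$ receives positive reward with probability at least $1-Ce^{-V/2}$, the total variation claim follows as well. □

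## B LIMITATION

The lower bounds are worst-case statements conditional on LWE. They do not imply that MCPO or any other method performs poorly on natural data, and we report no experiments. The bounds on the factor $C/G$ and on the group-size threshold match only up to $C^\delta$. Theorem 1 allows any query order, whereas the rewinding argument of Theorem 2 requires a single pass. Whether Theorem 2 holds for learners that return to old prompts with new reward queries remains open.
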